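# REDUCIBILITY OF RANDOM MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax problem is reducible if its value is unchanged when the maximization is confined to a suitable finite set. We determine how often this happens when both variables range over tori and the cost is a smooth function plus a Gaussian field of Matérn smoothness $\nu$. The probability is $0$ for $\nu\le1$, it is $1$ for $1<\nu\le2$, and it is strictly between $0$ and $1$ for $\nu>2$. In the middle range the solution is almost surely a sharp minimum with exactly $n+1$ active points, where $n$ is the dimension of the minimizing variable.

**Key words.** minimax, reducibility, Gaussian fields, sharp minima

**AMS(MOS) subject classifications.** 90C47, 90C34, 60G15

**1. Introduction.** Hager and Presler [9] build an algorithm on the hypothesis that a minimax problem is reducible. Under mild conditions this holds for convex problems [6], [9], [13]. For nonconvex problems, they infer from a quadratic with two random coefficients that reducibility is the likely outcome. We let the entire cost be random and ask how the outcome depends on its smoothness. For periodic costs with Matérn noise, §2 states the answer for every smoothness exponent and in all dimensions. The dependence is not monotone. Section 3 collects Gaussian estimates, §4 treats $\nu<1$, §5 treats $1<\nu<2$, and §6 settles the critical exponents $\nu=1$ and $\nu=2$.

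The local reduction theory of semi-infinite programming [10] assumes two derivatives and lets the maximizers move with $x$, while here the finite set is fixed. Approximation by finite sets is studied in [1], [15] and [16], and random matrix games in [4] and [7]. For a Gaussian process with only a maximization, see [11] on uniqueness, [12] on near-maximizers, and [3] on a threshold at $\nu=2$ for local maxima. Perhaps the closest precedent for our middle range is the one-dimensional work of Groeneboom [8] and Sinai [14], where rough data make a maximizer move by jumps. I know of no earlier result on the reducibility of random fields. The proofs borrow three ideas: union bounds over lattice animals [5], Wegner's method of shifting a random parameter [17], and the spectral description of Brownian motion in a cone [2].

**2. Random costs.** Let $\mathbb T=\mathbb R/\mathbb Z$, $X=\mathbb T^n$ and $Y=\mathbb T^m$, where $n,m\ge1$. Put $Z=X\times Y$ and $d=n+m$. Distances $|\cdot|$ are measured in the maximum norm. For a continuous $f$ on $Z$, consider the problem

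$$\underset{x\in X}{\text{minimize}}\ \Phi(x),\qquad \Phi(x)=\max_{y\in Y}f(x,y),\tag{2.1}$$

and let $V$ be its value. The problem is *reducible* if $\min_x\max_{y\in S}f(x,y)=V$ for some finite $S\subset Y$. The *active set* of a solution $x^*$ is $A=\{y:f(x^*,y)=V\}$. The inactive points of $S$ stay below $V$ near $x^*$, so reducibility implies that

$$\max_{y\in A}f(x,y)\ge V\quad\text{for all }x\text{ near }x^*.\tag{2.2}$$

If $f$ is $C^1$, the origin lies in the convex hull of the active gradients $\nabla_xf(x^*,y)$, $y\in A$. We call $x^*$ *sharp* if the origin is interior to this hull. A problem with a unique, sharp solution is reducible: finitely many active points keep the maximum at least $V+c|x-x^*|$ near $x^*$, and by compactness finitely many more keep it above $V$ elsewhere. If $x^*$ is not sharp, Carathéodory's theorem in a supporting hyperplane gives $k\le n$ active points whose gradients $g_i$ are affinely independent and satisfy

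$$\sum_{i=1}^k\lambda_ig_i=0,\qquad\lambda_i>0,\qquad\sum_{i=1}^k\lambda_i=1.\tag{2.3}$$

Given $\nu>0$, put $s=\nu+d/2$. The periodic Matérn field is

$$W=\sum_{\omega\in\mathbb Z^d}(1+|\omega|_2^2)^{-s/2}\xi_\omega e_\omega,\qquad e_\omega(z)=\cos2\pi\omega\cdot z+\sin2\pi\omega\cdot z,$$

where the $\xi_\omega$ are independent standard normal variables.

THEOREM 2.1. *Let $f=\bar f+\sigma W$, where $\bar f\in C^\infty(Z)$ and $\sigma>0$.*

(i) *If $\nu\le1$, then almost surely (2.1) is not reducible.*

(ii) *If $1<\nu\le2$, then almost surely (2.1) is reducible. Moreover, its solution is almost surely unique and sharp, with exactly $n+1$ active points.*

(iii) *If $\nu>2$, the probability that (2.1) is reducible is strictly between $0$ and $1$.*

Let $P$ be the law of $W$. Its Cameron–Martin space is the Sobolev space $H=H^s(Z)$, whose norm and inner product we write as $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a smooth $h$ and an event $F$, the Cameron–Martin formula reads

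$$P(F+h)=\int_F\exp\big(-\langle h,f\rangle-\tfrac12\|h\|^2\big)\,dP(f).\tag{2.4}$$

Thus adding $\bar f$ preserves null sets, and from now on we take $f=W$. We also use the standard facts that $f$ is Hölder continuous with every exponent below $\min\{\nu,1\}$, and that $f\in C^k$ when $\nu>k$.

LEMMA 2.2. *Almost surely $x^*$ is unique and $|A|\le1+n/\min\{\nu,1\}$.*

*Proof.* Given disjoint closed cubes $U,U'\subset X$, take a smooth $\chi(x)$ equal to $1$ on $U$ and $0$ on $U'$. On each line $f+t\chi$, the minima of $\Phi$ over $U$ and $U'$ agree for just one $t$. Hence they agree with probability zero.

Next let $U_0,\dots,U_k\subset Y$ be disjoint closed cubes, and put $\Phi_i(x)=\max_{U_i}f(x,\cdot)$. If $k>n/\min\{\nu,1\}$, Hölder continuity shows that the map $x\mapsto(\Phi_i-\Phi_0)_{i=1}^k$ has a null image in $\mathbb R^k$. Let $\chi_i(y)$ be smooth, equal to $1$ on $U_i$ and to $0$ on the other cubes. Adding $\sum_{i\ge1}t_i\chi_i$ to $f$ translates the image by $t$. So almost surely the image omits the origin. Countably many choices of cubes give the lemma. □

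*Proof of Theorem* 2.1(iii). The support of $P$ is all of $C^2(Z)$, so it suffices to find an open set of problems of each kind. Let $\phi(x)=\sum_a(1-\cos2\pi x_a)$, in any number of variables. Every cost $C^2$-close to $\phi(x)-\phi(y)$ has a global saddle point near the origin, and is reducible with one point.

Now let $f$ be $C^2$-close to $\frac12\phi(x)-\phi(y_1-x_1,y_2,\dots,y_m)$. A solution $x^*$ is near $0$ and has a single active point $y^*$, also near $0$. At $(x^*,y^*)$ we have $\nabla_xf=0$ and $\partial^2f/\partial x_1^2<0$. Hence (2.2) fails. □

**3. Gaussian estimates.** We regard $P$ as a measure on $\Omega=C(Z)$ if $\nu\le1$, and on $\Omega=C^1(Z)$ if $1<\nu\le2$. Let $H_0$ be the constants, and let $H_l$ be spanned by the $e_\omega$ with $2^{l-1}\le|\omega|_2<2^l$. The components $f_l$ of $f$ in these spaces are independent, and $f_{\le j}=f_0+\dots+f_j$. The Cauchy–Schwarz inequality gives

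$$\|\partial^\alpha h\|_\infty\le C2^{l(|\alpha|-\nu)}\|h\|\quad\text{for }h\in H_l.\tag{3.1}$$

The Gaussian concentration inequality says that a continuous seminorm with $N(h)\le a\|h\|$ on $H$ satisfies $P(N>\mathbb EN+at)\le e^{-t^2/2}$. Together with Sobolev's inequality on a rescaled cube, it yields

$$P\Big(\sup_Q|\partial^\alpha f_l|>t\,2^{l(|\alpha|-\nu)}\Big)\le Ce^{-t^2/C}\tag{3.2}$$

for every cube $Q$ of side $2^{-l}$. By the Borel–Cantelli lemma, almost surely

$$\|\partial^\alpha f_l\|_\infty\le C_f\sqrt{l+1}\;2^{l(|\alpha|-\nu)}\quad\text{for all }l\text{ and }|\alpha|\le3.\tag{3.3}$$

Put $\delta_j=2^{-j}$. A *cube of level $j$* is a half-open dyadic cube $Q\subset Z$ of side $\delta_j$, with center $z_Q=(x_Q,y_Q)$. Fix a small $\kappa>0$ depending only on $\nu$. We use two notions of size.

- A smooth function $h$ has *size $K$ at level $j$* if $\|h_l\|\le K2^{-\kappa|l-j|}$ for all $l$.
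- A continuous seminorm $N$ on $\Omega$ has *size $K$ at level $j$* if $\mathbb EN(f)\le K$ and $N(h)\le K2^{-\kappa|l-j|}\|h\|$ for all $l$ and all $h\in H_l$.

If $h$ has size $K$, then $\|h\|\le CK$ and $|\langle h,\cdot\rangle|$ has size $CK$. Also $\|h\|_\Omega\to0$ as $j\to\infty$, by (3.1).

A *bump of level $j$* is a smooth $h$, supported in a bounded number of cubes of level $j$, with $|\partial^\alpha h|\le C\delta_j^{\nu-|\alpha|}$ for $|\alpha|\le s+2$. The $L^2$ bounds on $h$ and on its highest derivatives give $\|h_l\|\le C2^{-|l-j|}$. So a bump has bounded size.

For a cube $Q$ of level $j$ and $\nu\le1$, define

$$N_Q(f)=\delta_j^{-\nu}\sup|f(z')-f(z)-\Gamma(z)\cdot(z'-z)|.$$

Here $z$ and $z'$ range within $10\delta_j$ of $z_Q$, while $\Gamma=0$ if $\nu<1$ and $\Gamma=\nabla f_{\le j}$ if $\nu=1$. For $1<\nu<2$, define

$$N_Q(f)=\sup_{z\in Z}\frac{|\nabla f(z)-\nabla f(z_Q)|}{\delta_j^{\nu-2}(\delta_j+|z-z_Q|)}.$$

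LEMMA 3.1. *For $\nu<2$, the seminorm $N_Q$ has bounded size at level $j$.*

*Proof.* For $h\in H_l$, estimate $N_Q(h)$ by (3.1), term by term if $l>j$ and by Taylor's theorem if $l\le j$. This gives the required decay. By (3.2), the mean of $\sup|\partial^\alpha f_l|$ over a cube of side $r$ is at most $C2^{l(|\alpha|-\nu)}\log^{1/2}(2+2^lr)$. The same computation therefore bounds $\mathbb EN_Q$ when $\nu\le1$. When $1<\nu<2$, it gives

$$\mathbb E\sup_{|z-z_Q|\le r}|\nabla f(z)-\nabla f(z_Q)|\le Cr^{\nu-1}.$$

Taking $r=2^t\delta_j$, we obtain $\mathbb EN_Q\le C\sum_{t\ge0}2^{t(\nu-2)}$. □

Suppose that one seminorm $N_j$ of size $K$ is given at each of $w$ levels. Then $\sum_jN_j(h)\le CK\sqrt w\,\|h\|$, so

$$P\Big(\sum_jN_j(f)>Kw+CK\sqrt w\,t\Big)\le e^{-t^2/2}.\tag{3.4}$$

A *tree* is a sequence $(\mathcal A_j)$, where $\mathcal A_j$ is a family of cubes of level $j$ whose parents belong to $\mathcal A_{j-1}$. For a sequence of events, we write

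$$\operatorname{dens}(E_j)=\limsup_{J\to\infty}\frac1J\sum_{j\le J}P(E_j).$$

LEMMA 3.2. *To each family $\mathcal Q$ of at most $M$ cubes of a common level, attach a nonrandom seminorm $N_{\mathcal Q}$ of size $K$ at that level. Then for any random tree $(\mathcal A_j)$ and any $J$, there is a tree with $\mathcal Q_j\subset\mathcal A_j$ and $|\mathcal Q_j|=\min\{M,|\mathcal A_j|\}$ for $j\le J$, and*

$$\mathbb E\sum_{j\le J}N_{\mathcal Q_j}(f)\le C_MKJ.$$

*In particular, $\operatorname{dens}\{|\mathcal A_j|\le M,\ N_{\mathcal A_j}(f)>L\}\le C_MK/L$.*

*Proof.* Choose $\mathcal Q_J$ first. At each coarser level take the parents of the cubes already chosen, and add members of $\mathcal A_j$ as needed. There are at most $2^{2^dMJ}$ trees of depth $J$ with at most $M$ cubes per level. Apply (3.4) to all of them. □

The next lemma says that an event is null if it can be destroyed by cheap, nearly reversible changes on small scales.

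LEMMA 3.3. *To each family $\mathcal Q$ of at most $M$ cubes of a common level, attach a nonrandom set $\mathcal H(\mathcal Q)$ of at most $M$ smooth functions of size $M$ at that level. Let $(\mathcal A_j)$ be a random tree, let $E$ be an event, and let $E_j\subset E\cap\{|\mathcal A_j|\le M\}$. Suppose that the measurable maps $\tau_j:E_j\to\Omega\setminus E$ are at most $M$-to-one and that $\tau_jf-f\in\mathcal H(\mathcal A_j)$. Then $\operatorname{dens}(E_j)=0$.*

*Proof.* Let $E_j'$ be the part of $E_j$ where $|\langle\tau_jf-f,f\rangle|\le L$. Lemma 3.2, with $N_{\mathcal Q}=\sum_{h\in\mathcal H(\mathcal Q)}|\langle h,\cdot\rangle|$, gives $\operatorname{dens}(E_j\setminus E_j')\le C/L$. Splitting $E_j'$ according to the value of $\tau_jf-f$ and using (2.4), we get

$$P(E_j'\cap\tau_j^{-1}F)\le Me^{L+C}P(F)\quad\text{for every event }F.$$

Choose a compact $F_0\subset E$ and an open $O\supset E$ with $P(O\setminus F_0)<\eta$. Since $\|\tau_jf-f\|_\Omega\to0$ uniformly, $\tau_j$ maps $E_j'\cap F_0$ into $O\setminus E$ for large $j$. Hence $P(E_j')\le(1+Me^{L+C})\eta$. Let $\eta\to0$, and then $L\to\infty$. □

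**4. Rough costs.** The following result proves Theorem 2.1(i) for $\nu<1$, and part of it for $\nu=1$.

PROPOSITION 4.1. *If $\nu<1$, then (2.2) fails almost surely. If $\nu=1$, it fails almost surely on the event $|A|\le n$.*

*Proof.* Let $M=n$ if $\nu=1$, and $M=\lfloor1+n/\nu\rfloor$ otherwise. Fix $0<\rho<1$. Let $E$ be the event that $x^*$ is unique, $|A|\le M$, and (2.2) holds for $|x-x^*|\le\rho$. By Lemma 2.2, it suffices to show that $P(E)=0$.

Let $\mathcal A_j$ consist of the cubes that meet $\{x^*\}\times A$, and write $\delta=\delta_j\le\rho/20$. Let $E_j$ be the part of $E$ where the active points $y_i$ are more than $20\delta$ apart and $N_Q(f)\le L$ for all $Q\in\mathcal A_j$. By Lemma 3.2, $\operatorname{dens}(E_j)\ge P(E)/2$ for large $L$.

Fix a smooth $G(u,w)$, supported in $\{1\le|u|\le7,\ |w|\le5\}$, with these properties:

- $G=-1$ when $3\le|u|\le5$ and $|w|\le1$;
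- $G=1$ when $2\le|u|\le6$ and $2\le|w|\le4$;
- $G\ge0$ unless $2\le|u|\le6$.

For $f\in E_j$, put $\tau_jf=f+h$, where $h(z)=4L\delta^\nu\sum_{Q\in\mathcal A_j}G((z-z_Q)/\delta)$. This is a bump, and it vanishes on $\{x^*\}\times Y$. With $\gamma_i=\Gamma(x^*,y_i)$, we have

$$|f(z)-V-\gamma_i\cdot(z-(x^*,y_i))|\le L\delta^\nu\quad\text{for }|z-(x^*,y_i)|\le9\delta.\tag{4.1}$$

Let $e$ be a coordinate vector of $Y$. Since $y_i$ maximizes $f(x^*,\cdot)$, (4.1) gives $|3\delta\gamma_i\cdot(0,e)|\le L\delta^\nu$.

Suppose that $2\delta\le|x-x_Q|\le6\delta$. By (2.2), $f(x,y_i)\ge V$ for some $i$. Then (4.1) gives $f(x,y_i+3\delta e)\ge V-3L\delta^\nu$, so $(f+h)(x,y_i+3\delta e)>V$. For all other $x$, we have $h(x,\cdot)\ge0$. Thus $f+h$ has the same unique solution, value and active set as $f$. In particular, $\tau_j$ is injective.

There is a $u$ with $|u|=1$ and $\gamma_i\cdot(u,0)\le0$ for every $i$, because the $\gamma_i$ either vanish or number at most $n$. By (4.1), $(f+h)(x^*+4\delta u,y_i)<V$ for every $i$. So $\tau_jf\notin E$, and Lemma 3.3 gives $P(E)=0$. □

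**5. Differentiable costs.** In this section $1<\nu<2$. Define

$$A_j=\{y:\ f(x,y)\ge\Phi(x)-\delta_j^\nu\text{ for some }x\text{ with }|x-x^*|\le\delta_j\}.$$

Let $\mathcal A_j$ consist of the cubes of level $j$ that meet $\{x^*\}\times A_j$. The $A_j$ decrease, so this is a tree. We first show that few cubes compete for the maximum on most scales.

LEMMA 5.1. $\operatorname{dens}\{|\mathcal A_j|>M\}\to0$ *as* $M\to\infty$.

*Proof.* Fix a smooth $b$ with $0\le b\le1$, equal to $1$ for $|z|\le1/8$ and to $0$ for $|z|\ge1/4$. For $Q$ of level $j$, define the tent function

$$\varphi_Q(z)=\delta_j^{\nu-1}\sum_{i=0}^j\delta_i\,b((z-z_Q)/\delta_i).$$

Its $i$th term is $2^{-(j-i)(\nu-1)}$ times a bump of level $i$, so $\varphi_Q$ has bounded size at level $j$. The terms vary on disjoint shells, so $\varphi_Q$ has Lipschitz constant $C\delta_j^{\nu-1}$. Considering the term with $|z-z_Q|\le\delta_i<2|z-z_Q|$, we also find that

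$$\varphi_Q(z)\le\varphi_Q(z_Q)-\delta_j^{\nu-1}(|z-z_Q|-\delta_j).\tag{5.1}$$

Given $\gamma>0$, we choose $M$, $L\ge1$ and an integer $\ell$, in that order. The constants $C$ below do not depend on these choices. Let $\mathcal B_j$ consist of the cubes of level $j$ that meet $\{x^*\}\times A_{j+\ell}$. Since $|\mathcal A_{j+\ell}|\le2^{d\ell}|\mathcal B_j|$, it suffices to prove that $\operatorname{dens}\{|\mathcal B_j|\ge M\}\le2\gamma$.

Take the subtree $(\mathcal Q_j)_{j\le J}$ of $(\mathcal B_j)$ given by Lemma 3.2. Call a level $j$ *crowded* if $|\mathcal Q_j|=M$ and

$$N_Q(f)+|\langle\varphi_Q,f\rangle|\le L\quad\text{for all }Q\in\mathcal Q_j.\tag{5.2}$$

For $L=L(M,\gamma)$ large, the expected number of levels violating (5.2) is at most $\gamma J$. It remains to show that the probability of $\gamma J$ crowded levels tends to zero.

Let $q$ be a large integer depending only on $\nu$ and $d$. Among $\gamma J$ crowded levels there is a set $I$ of at least $\gamma J/q$ levels with mutual distances at least $q$. Let $\bar x$ be the center of the dyadic cube of side $\delta_{J+\ell}$ in $X$ that contains $x^*$. There are at most $2^{J+n(J+\ell)}$ possible pairs $(I,\bar x)$. Fix one, and let $F$ be the event that $\bar x$ has this value and that all levels in $I$ are crowded. Each $f\in F$ admits $M^{|I|}$ sequences $\mathbf Q=(Q_j)_{j\in I}$ with $Q_j\in\mathcal Q_j$. For each of them,

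$$h_{\mathbf Q}=L^{-1}\sum_{j\in I}\varphi_{Q_j}\quad\text{satisfies}\quad\|h_{\mathbf Q}\|^2\le CJ,\quad|\langle h_{\mathbf Q},f\rangle|\le J.$$

We claim that the map $(f,\mathbf Q)\mapsto f+h_{\mathbf Q}$ is at most $C^J$-to-one. We recover the cubes in order of increasing level. Once the cubes coarser than $Q=Q_j$ are known, so is $g=f+L^{-1}\sum_{i\in I,\,i\ge j}\varphi_{Q_i}$. Write $\delta=\delta_j$. Take $y\in A_{j+\ell}$ with $(x^*,y)\in Q$, and a point $x$ that witnesses $y\in A_{j+\ell}$. Then $|x-\bar x|\le2^{1-\ell}\delta$. Let $y'$ maximize $g(\bar x,\cdot)$, and put $t=|y'-y|$. Integrating $\nabla_xf(\cdot,y')-\nabla_xf(\cdot,y)$ from $x$ to $\bar x$ and using (5.2), we get

$$f(\bar x,y')-f(\bar x,y)\le CL2^{-\ell}\delta^{\nu-1}(\delta+t)\le\frac{\delta^{\nu-1}}{4L}(\delta+t),$$

provided that $\ell$ is large. By the choice of $q$, the finer tents contribute at most $\delta^{\nu-1}t/(4L)$ to $g(\bar x,y')-g(\bar x,y)$. By (5.1), the tent of $Q$ contributes at most $\delta^{\nu-1}(C\delta-t)/L$. The total is nonnegative, so $t\le C\delta$. Thus $Q$ lies within $C\delta$ of the known point $(\bar x,y')$, which proves the claim.

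Now sum (2.4) over $\mathbf Q$ to obtain $M^{|I|}P(F)\le e^{CJ}$. The probability of $\gamma J$ crowded levels is therefore at most $2^{n\ell}e^{CJ}M^{-\gamma J/q}$. This tends to zero if $M=M(\gamma)$ is large. □

*Proof of Theorem* 2.1(ii) *for* $\nu<2$. A sharp solution has at least $n+1$ active points. By Lemma 2.2, it suffices to show that the event $E$ of a unique solution that is not sharp is null. Suppose that $P(E)>0$. By Lemmas 3.2 and 5.1, we can choose $M$ and $L\ge1$ so that the events

$$F_j=\{|\mathcal A_j|\le M,\ N_Q(f)\le L\text{ for all }Q\in\mathcal A_j\}$$

satisfy $\operatorname{dens}(F_j^c)\le P(E)/4$. Take $f\in F_j$ with $j$ large, and write $\delta=\delta_j$.

*Step* 1. *A perturbation that makes every solution sharp.* Let $v_1,\dots,v_{2n}$ be the coordinate vectors of $\mathbb R^n$ and their negatives. Choose a smooth loop $v:\mathbb T\to\operatorname{conv}\{v_a\}$ equal to $v_a$ on an open interval $I_a$, for each $a$. Choose a smooth $\beta:\mathbb T\to[0,1]$ that has a zero in each $I_a$ and equals $1$ off their union. Let $\eta(u)\in[0,1]$ be smooth, equal to $1$ for $|u|\le4$ and to $0$ for $|u|\ge5$.

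Let $x_0$ be the center of the dyadic cube of side $\delta/8$ containing $x^*$. Put $u=8(x-x_0)/\delta$ and $w=qy_1/\delta$, where $q$ is an integer and $y_1$ is the first coordinate of $y$. Define

$$G(x,y)=\eta(u)\big[(Kv(w)+p)\cdot u-2K-\beta(w)\big],$$

where $K\ge1$, $p\in\mathbb Z^n$ and $|p|\le K/(2n)$. Then $|G|\le11K$, and $G$ vanishes for $|x-x^*|>\delta$. The maximum of $G$ over $w$ is

$$\psi(u)=\eta(u)(K|u|+p\cdot u-2K).$$

Let $\Psi(x)=\max_y(f+\delta^\nu G)$. Suppose that $|x-x^*|\le\delta$ and that $y$ maximizes $f(x,\cdot)$. Then $y\in A_j$ and $\nabla_yf(x,y)=0$, so $|\nabla_yf(x,\cdot)|\le CL\delta^{\nu-1}$ within distance $\delta$ of $y$. Any value of $w$ can be reached by moving $y$ at most $\delta/q$. Hence, for $q=q(L)$ large,

$$\Phi+\delta^\nu(\psi-\tfrac12)\le\Psi\le\Phi+\delta^\nu\psi.\tag{5.3}$$

Now $\psi\le-K$ at $x^*$, while $\psi\ge0$ for $|u|\ge4$. So every minimizer $x$ of $\Psi$ has $|u|<4$. If $y$ is active there, (5.3) gives

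$$\Phi(x)-f(x,y)+\delta^\nu\beta(w)\le\delta^\nu/2.$$

Thus $y\in A_j$ and $w$ belongs to some $I_a$. It follows that each active gradient of $f+\delta^\nu G$, divided by $8\delta^{\nu-1}$, lies within $L$ of $p+\Sigma$, where

$$\Sigma=\{\nabla_xf(z_Q)/(8\delta^{\nu-1})+Kv_a:\ Q\in\mathcal A_j,\ 1\le a\le2n\}.$$

If $x$ is not sharp, (2.3) puts $-p$ within $L$ of the convex hull of at most $n$ points of $\Sigma$. There are at most $(2nM)^n$ such hulls. Each lies in a hyperplane, and so excludes at most $CLK^{n-1}$ values of $p$. At least $(K/2n)^n$ values are available. For $K=K(M,L)$ large, some $p$ therefore makes every solution sharp.

*Step* 2. *Localization.* Choose an integer $r\ge1$ with $2^{r\nu}\ge22K$, and put $E_j=E\cap F_j\cap F_{j-r-2}$. Then $\operatorname{dens}(E_j)\ge P(E)/2$. On $E_j$ the family $\mathcal A_{j-r}$ has at most $4^dM$ members. Let $\chi(y)\in[0,1]$ be a cutoff on the scale $\delta_{j-r}$, determined by this family and equal to $1$ on its projection to $Y$. Then $h=\delta^\nu\chi G$ is a bump of level $j-r$. Given $\mathcal A_{j-r}$, there are boundedly many possibilities for $h$.

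For $|x-x^*|\le\delta$, every maximizer in $y$ of $f+h$ or of $f+\delta^\nu G$ lies in $A_{j-r}$, where $\chi=1$. The two costs therefore have the same solutions and active gradients. In particular, $f+h\notin E$.

*Step* 3. *Multiplicity.* Suppose that $f+h=f'+h'$ with $f,f'\in E_j$. A solution of the common problem is within $\delta$ of both $x^*(f)$ and $x^*(f')$, and $\|f-f'\|_\infty\le\delta_{j-r}^\nu$. Consequently

$$A_{j-r}(f')\subset A_{j-r-2}(f).$$

Given $f$, this leaves boundedly many possibilities for $\mathcal A_{j-r}(f')$, and hence for $h'$ and $f'$. Lemma 3.3, applied at level $j-r$, gives $\operatorname{dens}(E_j)=0$, a contradiction. □

**6. The critical exponents.** When $\nu$ is $1$ or $2$, the derivative of order $\nu$ of $f_{\le j}$ behaves like a random walk in $j$. To make this precise, take points $z_1,\dots,z_k$ at mutual distances at least $\rho$. The covariance of $\nabla^\nu f_l(z_i)$ and $\nabla^\nu f_l(z_{i'})$ is

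$$(2\pi)^{2\nu}\sum_{2^{l-1}\le|\omega|_2<2^l}(1+|\omega|_2^2)^{-s}\,\omega^{\otimes2\nu}\cos2\pi\omega\cdot(z_i-z_{i'}).\tag{6.1}$$

For $i\ne i'$, summation by parts shows that this is $O(2^{-l}/\rho)$. For $i=i'$, it converges to a positive multiple of the spherical average of $\xi^{\otimes2\nu}$. The events to be excluded confine this walk to a cone, and we need a bound on the probability of staying there.

LEMMA 6.1. *Let $\mathcal K$ be a closed cone in a Euclidean space, with nonempty interior $\mathcal C$. Assume the following.*

(a) *Each boundary point of $\mathcal K$ is the vertex of an open cone disjoint from $\mathcal K$.*

(b) *A homogeneous harmonic polynomial $\mathfrak p$ of degree $D$ has no zeros in $\mathcal C$, and each component of $\mathcal C$ has a boundary point where $\mathfrak p\ne0$.*

*Then there is $c>0$ with the following property. If $B_j$ are the partial sums of independent centered Gaussian vectors whose covariances tend to the identity, then*

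$$P\big(\operatorname{dist}(B_j,\mathcal K)\le c(\sqrt j+|B_j|)\text{ for }J^c\le j\le J/3\big)\le J^{-D/2-c}\tag{6.2}$$

*for large $J$. The bound is uniform over families whose covariances are uniformly bounded and converge uniformly.*

*Proof.* Let $\mathbf b$ be Brownian motion. Then $U_t=e^{-t/2}\mathbf b(e^t)$ is a stationary Ornstein–Uhlenbeck process. Its generator has compact resolvent in the Gaussian $L^2$ space, and $\mathfrak p$ is an eigenfunction of its negative with eigenvalue $D/2$.

Let $\mu$ be the lowest Dirichlet eigenvalue on $\mathcal C$. Take an eigenfunction supported on one component, and let $\mathcal C'$ be the component of $\{\mathfrak p\ne0\}$ containing it. On $\mathcal C'$, the positive eigenfunction $|\mathfrak p|$ is the unique ground state. By (b), our eigenfunction vanishes on the nonempty open set $\mathcal C'\setminus\mathcal K$. Hence $\mu>D/2$.

Put $\mathcal K_q=\{b:\operatorname{dist}(b,\mathcal K)\le2^{-q}(1+|b|)\}$ and

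$$\Pi_q\phi(b)=\mathbb E_b\big[\phi(U_1);\ U_t\in\mathcal K_q\text{ for }t\in2^{-q}\mathbb Z\cap(0,1]\big].$$

By (a), a path that touches $\partial\mathcal K$ almost surely leaves $\mathcal K$ at once. So the kernels of the $\Pi_q$ decrease to the kernel of the process killed on leaving $\mathcal C$. They are dominated by the Mehler kernel, which is Hilbert–Schmidt. Thus $\|\Pi_q\|\to e^{-\mu}$. Fix $q$ and $\mu'>D/2$ with $\|\Pi_q\|\le e^{-\mu'}$. The probability that $U$ obeys these constraints throughout $T$ consecutive unit intervals is at most $e^{-\mu'T}$.

Now sample $B_j$ at $j=\lfloor e^t\rfloor$ for $t\in2^{-q}\mathbb Z$, within the range in (6.2). The first value and the increments have covariances asymptotic to those of $\mathbf b(e^t)$. Hence, for any $\theta>1$ and large $J$, the joint density of the vectors $B_j/\theta$ is at most $\theta^{C\log J}$ times that of the vectors $\mathbf b(e^t)$. For $c\le2^{-q}$, the probability in (6.2) is therefore at most $C\theta^{C\log J}J^{-\mu'(1-c)}$. Take $\theta-1$ and $c$ small. □

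In the two proofs below, $J$ is large and

$$\delta=\delta_J,\qquad\ell=\lceil\log^2J\rceil,\qquad R=J^\epsilon,$$

where $\epsilon\le c/8$ is a small constant. Observe that $2^\ell$ exceeds every power of $J$, that $\ell=o(R)$, and that constants depending on $f$ are eventually less than $R$. A *grid point* has its coordinates in $\delta\mathbb Z$. To show that an event $E$ is null, we show that almost every $f\in E$ belongs, for all large $J$, to an event whose probability tends to zero.

*Proof of Theorem* 2.1(i) *for* $\nu=1$. By Lemma 2.2 and Proposition 4.1, only the case $|A|=n+1$ remains. Fix disjoint closed cubes $U_0,\dots,U_n\subset Y$. Let $E$ be the event that (2.2) holds and that $A$ consists of one point $y_i^*$ from each $U_i$.

Let $\mathcal K$ be the cone of $(g_0,\dots,g_n)\in(\mathbb R^n)^{n+1}$ whose convex hull contains the origin. Put $\mathfrak p=\det(g_1-g_0,\dots,g_n-g_0)$. This is affine in each $g_i$, hence harmonic. At a boundary point of $\mathcal K$, some $e\ne0$ has $e\cdot g_i\ge0$ for all $i$, which gives (a). Translating all the $g_i$ by one vector gives (b). So Lemma 6.1 applies with $D=n$.

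For a grid point $x\in X$, define $\Phi_i(x)$ and $\chi_i$ as in Lemma 2.2. Let $y_i$ be the maximizer of $f(x,\cdot)$ on $U_i$, which is almost surely unique by the argument of that lemma. Call $x$ *$K$-tied* if $|\Phi_i(x)-\Phi_0(x)|\le K\delta$ for all $i$. Suppose that an event $F_x$ is unchanged by adding multiples of the $\chi_i$. Conditioning on the part of $f$ orthogonal to $\chi_1,\dots,\chi_n$ and summing over the grid, we get

$$P(\text{some }x\text{ is }K\text{-tied and }F_x\text{ occurs})\le CK^n\max_xP(F_x).\tag{6.3}$$

For $f\in E$, consider the grid point $x$ nearest to $x^*$. By (3.3), it is $2J^2$-tied and $f(x,y_i^*)\ge\Phi_i(x)-2J^2\delta$.

*Step* 1. *Location of the maximizers.* Put $r=2^\ell\delta$. Let $F_x$ be the event that some $y\in U_i$ with $|y-y_i|\ge r$ has $f(x,y)\ge\Phi_i(x)-2J^2\delta$. For each dyadic cube $Q\subset Y$ of side $r/4$, take a bump $0\le b_Q\le r$ of level $J-\ell$. We require that it equal $r$ on $\{x\}\times Q$ and vanish where $\operatorname{dist}(y,Q)\ge r/4$.

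For $f\in F_x$ with $y_i\in Q$, add $h=3aJ^22^{-\ell}b_Q$, where $a$ is an integer with $1\le a\le2^{\ell/2}$. The maximizer is unchanged. Its margin over $\{y\in U_i:|y-y_i|\ge r\}$ now lies between $3aJ^2\delta$ and $(3a+2)J^2\delta$. So $f+h$ determines $Q$ and $a$. Since $\|h\|\le CJ^22^{-\ell/2}$, all these $h$ satisfy $|\langle h,f\rangle|\le1$ outside an event of probability $2^{-\ell}$. Summing (2.4) over the disjoint translates gives $P(F_x)\le C2^{-\ell/2}$. By (6.3), we may assume that $|y_i^*-y_i|\le r$ for every $i$.

*Step* 2. *A closer tie.* Put $B_j=(\nabla_xf_{\le j}(x,y_i))_i$. The covariance of each $f_l$ is even in the $x$-increment, so the functions $\nabla_xf_l(x,\cdot)$ are independent of $f(x,\cdot)$. Given $f(x,\cdot)$, (6.1) shows that a constant multiple of $(B_j)$ satisfies the hypothesis of Lemma 6.1. The sequence is unchanged by adding multiples of the $\chi_i$.

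By Gaussian tail bounds and (6.3), we may assume that $|B_J|\le R\sqrt J$ and that $|B_{j+1}-B_j|\le R$ for $j<J$. By (3.3), $\nabla f_{\le J}$ varies by at most $C_f\ell\sqrt J$ within distance $r$ of $(x,y_i)$, and $|f-f_{\le J}|\le C_f\sqrt J\delta$. Comparing $f(x,y)$ with $f(x^*,y)$ at $y=y_i$ and at $y=y_i^*$, we conclude that $x$ is $R^2\sqrt J$-tied.

*Step* 3. *The cone.* Apply (3.4), with $w=\lceil\log j\rceil$ and $t=C\sqrt j$, to the $2^{d(j+w)}$ nested chains of cubes of levels $j+1,\dots,j+w$. Almost surely, for large $j$, every such chain has $\sum N_Q(f)\le C\sqrt{wj}$. Hence at some level $j'\in(j,j+w]$, the cubes containing the $n+1$ points $(x^*,y_i^*)$ all have $N_Q(f)=o(\sqrt j)$. Then (2.2) gives

$$\max_i\nabla_xf_{\le j'}(x^*,y_i^*)\cdot u\ge-o(\sqrt j)\quad\text{for all }|u|\le1.$$

So the convex hull of these gradients is within $o(\sqrt j)$ of the origin. For $R^8\le j\le J/3$, they differ from $B_j$ by at most $wR+1=o(\sqrt j)$. Thus $\operatorname{dist}(B_j,\mathcal K)=o(\sqrt j)$ throughout this range. By (6.2) and (6.3), the remaining probability is at most $C(R^2\sqrt J)^nJ^{-n/2-c}$. This tends to zero when $\epsilon$ is small. □

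*Proof of Theorem* 2.1(ii) *for* $\nu=2$. Again it suffices to exclude a solution that is not sharp. Take active points $y_1^*,\dots,y_k^*$ as in (2.3), and put $z_i^*=(x^*,y_i^*)$. The orthogonal complement $T$ of the $g_i$ has dimension $n-k+1\ge1$.

*Step* 1. *The cone.* To a $k$-tuple $B=(B^1,\dots,B^k)$ of quadratic forms on $\mathbb R^d$, associate the form

$$\mathbf B(u,w)=\sum_i\lambda_iB^i(u,w_i),\qquad u\in T,\quad w\in(\mathbb R^m)^k,$$

in $D=n-k+1+mk$ variables. Let $\mathcal K(\lambda,T)$ consist of the $B$ for which $\mathbf B(0,\cdot)$ is negative semidefinite and, in case it is definite, $\max_w\mathbf B(u,w)\ge0$ for all $u$. This cone is closed. In its interior, $\mathbf B(0,\cdot)$ is negative definite and its Schur complement is positive definite.

Put $\mathfrak p=\det\mathbf B$. Adding a rank-one form to one $B^i$ changes $\mathbf B$ by a form of rank at most one, so $\mathfrak p$ is affine in these directions. The Laplacian associated with the limiting covariance in (6.1) is an average of second derivatives in these directions. Hence $\mathfrak p$ is harmonic.

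If $\mathbf B(0,\cdot)$ has a null vector $w$, every perturbation that is positive at $(0,w)$ leaves the cone. At the other boundary points, every negative definite perturbation leaves it. This proves (a). The interior is connected, since it is parametrized by a product of convex sets when the Schur complement is used as a coordinate. In scalar coordinates, the nonsingular form $2u_1w_1+\sum_{a>1}u_a^2-\sum_{b>1}w_b^2$ lies on its boundary. This proves (b).

Nearby pairs $(\lambda,T)$ give cones that differ by a linear map close to the identity. By a countable covering, we may therefore fix $k$, a number $\rho>0$ and a cone $\mathcal K_0=\mathcal K(\lambda_0,T_0)$, with its constant $c$. We assume that the $y_i^*$ are $2\rho$ apart and that $(\lambda,T)$ is as close to $(\lambda_0,T_0)$ as we please.

*Step* 2. *Counting.* A *configuration* is a tuple of grid points $z_i=(x,y_i)$, $1\le i\le k$, that are $\rho$ apart. Call it *$K$-stationary* if, for all $i$,

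$$|f(z_i)-f(z_1)|\le R\delta,\qquad|\nabla_xf(z_i)|\le R,\qquad|\nabla_yf(z_i)|\le K\delta,$$

and the convex hull of the $\nabla_xf(z_i)$ is within $K\delta$ of the origin. The last condition puts one gradient within $kK\delta$ of the span of the others. Thus the admissible values of the differences and gradients fill a volume at most $R^CK^D\delta^{n+mk}$.

For $l_0=l_0(\rho)$ large, the corresponding data of $f_{\le l_0}$ have a uniformly bounded density. There are at most $\delta^{-n-mk}$ configurations. Hence, if each $F_{\mathbf z}$ depends only on the $f_l$ with $l>l_0$, then

$$\sum_{\mathbf z}P(\mathbf z\text{ is }K\text{-stationary and }F_{\mathbf z}\text{ occurs})\le R^CK^D\max_{\mathbf z}P(F_{\mathbf z}).\tag{6.4}$$

By (3.3),

$$|\nabla f(z)-\nabla f(z')|\le J^2\max\{|z-z'|,\delta\}.\tag{6.5}$$

So the configuration nearest to $(z_i^*)$ is $J^2$-stationary.

Let $B_j^i$ be the Hessian form of $\sum_{l_0<l\le j}f_l$ at $z_i$. By (3.2) and (6.4), we may assume that this configuration has two further properties. First, $|B_j|\le R\sqrt J$ for $j\le J$. Second, for $l_0<l\le J$ and $|\alpha|\le3$,

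$$|\partial^\alpha f_l|\le R2^{l(|\alpha|-2)}\quad\text{within distance }2^{3\ell-l}\text{ of each }z_i.$$

Using (3.3) for $l>J$, we see that the configuration is in fact $R^2\sqrt J$-stationary. Moreover, for $R^8\le j\le J/3$ and $|\zeta|\le2^{\ell+1}\delta_j$,

$$\big|f(z_i^*+\zeta)-V-\nabla f(z_i^*)\cdot\zeta-\tfrac12B_j^i(\zeta)\big|\le R^2(\delta_j^2+|\zeta|^2).\tag{6.6}$$

To check (6.6), use the third derivative bound for $l\le j-\ell$, the second derivative bound for $|l-j|\le\ell$, and (3.3) for $l>j+\ell$.

*Step* 3. *Distant points.* For $j\le J/3$ with $\delta_j\le\rho/2$, put

$$\Delta_j=\max\{f(x,y):|y-y_i|\ge\delta_j\text{ for all }i\}-f(z_1).$$

Take a bump of level $j$ that equals $\delta_j^2$ near each $z_i$ and is supported within distance less than $\delta_j$ of these points. Adding $t$ times this bump lowers $\Delta_j$ by $t\delta_j^2$ and does not affect stationarity. Conditioning on the part of $f$ orthogonal to the bump gives

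$$P\big(|\Delta_j|\le2^{-\ell/3}\delta_j^2\ \big|\ \mathbf z\text{ is }J^2\text{-stationary}\big)\le C2^{-\ell/3}.$$

By (6.4), we may assume that none of these events occurs. For our configuration $\Delta_j\le R\delta$, so $\Delta_j<-2^{-\ell/3}\delta_j^2$. Given $y$ at distance $r\ge2^{\ell-J/3}$ from $\{y_i^*\}$, choose the least admissible $j$ with $\delta_j\le r/2$. This yields

$$f(x^*,y)\le V-2^{-\ell/2}r^2.\tag{6.7}$$

*Step* 4. *The walk stays near the cone.* Let $R^8\le j\le J/3$. We claim that $B_j$ is within $CR^3$ of $\mathcal K(\lambda,T)$. Since $y_i^*$ maximizes $f(x^*,\cdot)$, (6.6) shows that the eigenvalues of the $y$-blocks of $B_j$ are at most $CR^2$. If the largest is at least $-2R^3$, subtracting it from all these blocks produces a point of the cone.

Otherwise let $\tilde B^i=B_j^i+R^3I$, and suppose that $\tilde B\notin\mathcal K(\lambda,T)$. Then for some unit vector $u\in T$, the numbers $m_i=\frac12\max_w\tilde B^i(u,w)$ satisfy

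$$\bar m=\sum_i\lambda_im_i<0,\qquad|m_i|\le CJ^2.$$

By affine independence, there is a $v$ with $g_i\cdot v=\delta_j^2(\bar m-m_i)$ for all $i$ and $|v|\le C_fJ^2\delta_j^2$. Put $x'=x^*+\delta_ju+v$. For $|w|\le2^\ell\delta_j$, the term $R^3I$ absorbs both the error in (6.6) and the effect of $v$ on the quadratic term. Hence

$$f(x',y_i^*+w)-V\le g_i\cdot v+\tfrac12\tilde B^i(\delta_ju,w)\le\delta_j^2\bar m<0.$$

Any other $y$ is at a distance $r\ge2^\ell\delta_j$ from $\{y_i^*\}$. By (6.5) and (6.7),

$$f(x',y)-V\le C_fJ^2\delta_jr-2^{-\ell/2}r^2<0.$$

Thus $\Phi(x')<V$, which is impossible. The claim follows.

Since $R^3=o(\sqrt j)$ and $(\lambda,T)$ is close to $(\lambda_0,T_0)$, the event in (6.2) occurs for $\mathcal K_0$. It depends only on the $f_l$ with $l>l_0$. By (6.4) with $K=R^2\sqrt J$, the remaining probability is at most $R^CJ^{D/2}J^{-D/2-c}$. This tends to zero when $\epsilon$ is small, and the proof of Theorem 2.1 is complete. □
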